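# Technical Note: Sharp Thresholds for the Existence of Price Equilibria Under Generalized Extreme Value Models with One Price Sensitivity per Firm

Claude

*Autonomous unpublished manuscript*

We study price competition under generalized extreme value (GEV) demand with dissimilarity at least $\tau$. This class contains every generalized nested logit and network GEV model whose nest parameters are at least $\tau$, however the nests overlap. Utilities are linear in price, unit costs are constant, and the products of each firm share a price sensitivity. For single-product firms, we show that a pure equilibrium always exists if $\tau\ge 1/5$ and can fail to exist for every $\tau<1/5$. For multi-product firms, we show that a solution of the first order conditions is an equilibrium if each firm's market share is at most $S^*(\tau)=1-\frac14(\sqrt{2/\tau-1}-1)^2$. An equilibrium exists if the same bound holds for the share that each firm would serve as the only seller. The bound is exact: for every $\tau<1$ and every larger positive bound, some three-product duopoly satisfies that bound and has no pure equilibrium. Under stronger conditions, which we do not claim to be sharp, the equilibrium is unique.

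Key words: price competition, generalized extreme value models, multi-product firms, Nash equilibrium

## 1. Introduction

Zhang, Rusmevichientong and Topaloglu (2018) show that a monopolist's pricing problem has the same structure under every GEV model with a common price sensitivity. Markups are constant, the optimal profit is given by the Lambert-W function, and revenue is concave in the market shares. Many markets for which GEV models were designed, such as those for computers and travel, have several sellers. There, an analyst typically solves the first order conditions of the firms and treats the solution as an equilibrium. This practice is justified under the multinomial logit and nested logit models. To our knowledge, it has had no general justification when the nests overlap.

The monopoly results do not supply one, because a firm now faces the products of its rivals inside its own nests. A product may be sheltered in one nest and contested in another. The firm can then have two locally optimal prices for it, and its best response can jump. In this note, we determine how much correlation and how much market concentration are needed before an equilibrium can fail to exist.

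**Our Contributions:** We consider GEV models with dissimilarity at least $\tau$, as in Definition 2.1. Throughout, utilities are linear in price, unit costs are constant, the no-purchase option forms its own nest, and the products of a firm share a price sensitivity. Sensitivities may differ between firms. The numbers of firms, products and nests are arbitrary, as are the ownership and overlap patterns.

For single-product firms, an equilibrium is guaranteed to exist if and only if $\tau\ge1/5$; see Theorem 3.1. For comparison, a nested logit model with parameter $1/5$ has within-nest correlation $0.96$.

For multi-product firms, no value of $\tau<1$ guarantees existence by itself. The exact frontier involves market shares, measured as fractions of all potential customers, and is given by

$$S^*(\tau)=1-\tfrac14\left(\sqrt{2/\tau-1}-1\right)^2 .$$

| $\tau$ | 0.2 | 0.25 | 0.3 | 0.4 | 0.5 | 0.6 | 0.8 | 1 |
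|---|---|---|---|---|---|---|---|---|
| $S^*(\tau)$ | 0 | 0.323 | 0.524 | 0.750 | 0.866 | 0.930 | 0.987 | 1 |

A firm that satisfies its first order conditions and has share at most $S^*(\tau)$ is playing its unique best response; see Theorem 4.1. Thus, global optimality can be checked from an observed share and the smallest nest parameter. If $\tau\ge1/5$ and each multi-product firm would have share at most $S^*(\tau)$ as the only seller, then an equilibrium exists; see Corollary 4.2. Neither result holds with a larger bound; see Theorem 4.5.

We also give sufficient conditions for uniqueness; see Theorem 5.1. For single-product firms, it is enough that $\tau>2-\sqrt3\approx0.268$. For multi-product firms, it is enough, for example, that $\tau\ge2/3$ and all shares are below one half at every solution of the first order conditions.

**Literature Review:** Caplin and Nalebuff (1991) prove existence for single-product firms under generalized concavity conditions on the distribution of tastes. We impose no such condition. Konovalov and Sándor (2010) and Morrow and Skerlos (2010) treat multi-product firms under logit demand. Anderson and de Palma (1992), Li and Huh (2011) and Gallego and Wang (2014) study nested logit competition with ownership aligned with the nests. Nocke and Schutz (2018) develop an aggregative games approach to multi-product oligopoly. The closest result is that of Garrido (2024), who establishes existence and sufficiency of the first order conditions for nested demand when ownership cuts across nests. These multi-product results do not cover overlapping nests, such as those of Vovsha (1997), Bresnahan et al. (1997) and Wen and Koppelman (2001).

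For mixed logit demand, Aksoy-Pierson et al. (2013) obtain existence and uniqueness from bounds on the shares within each customer segment. Our bounds concern only the total share of a firm, so a firm may dominate some nests. Chen et al. (2026) obtain uniqueness for general demand by assuming diagonal dominance, which we derive from the nest parameters. Pham and Mai (2026) give an example in which generalized nested logit revenue is not unimodal.

We borrow several ideas. The profit bound and the extremal markup argument in Section 2 come from Zhang et al. (2018). The use of a markup fixed point together with the index theorem follows Morrow and Skerlos (2010). The representation of nests by stable laws appears in Fougères et al. (2009). That captive customers can destroy pure equilibria is familiar from Varian (1980). The main new tool is the sum-of-squares identity in Lemma 4.3.

**Organization:** Section 2 defines the game. Sections 3 and 4 treat single-product and multi-product firms, Section 5 treats uniqueness, and Section 6 lists open questions. The counterexamples are in Appendices B and C.

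## 2. Generalized Extreme Value Models and the Pricing Game

Let $N=\{1,\dots,n\}$ be the products and let $0$ be the no-purchase option. Given attractions $\boldsymbol Y$, a GEV model with generating function $G$ assigns product $i$ the share $q_i=Y_i\,\partial_iG(\boldsymbol Y)/(1+G(\boldsymbol Y))$; see McFadden (1978).

**Definition 2.1 (Dissimilarity)** *For $\tau\in(0,1]$, the model has dissimilarity at least $\tau$ if*

$$G(\boldsymbol Y)=\int\Big(\sum_{i\in N}\sigma_i\,Y_i^{1/\tau}\Big)^{\tau}\mu(d\boldsymbol\sigma)$$

*for a finite measure $\mu$ on the unit simplex with $\mu\{\sigma_i>0\}>0$ for all $i\in N$.*

The definition does not require equal nest parameters. A network GEV model (Daly and Bierlaire 2006) is given by a rooted acyclic graph whose leaves are the products. Leaf $i$ has $G_i=Y_i$. Every other node $k$ has $G_k=(\sum_j a_{kj}G_j^{1/\tau_k})^{\tau_k}$, where the sum runs over its children and $a_{kj}>0$. The parameters $\tau_k$ equal one at the root and are nonincreasing along arcs, and $G$ is the function at the root. The generalized nested, paired combinatorial and $d$-level nested logit models are special cases.

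**Lemma 2.2 (Network GEV Models)** *A network GEV model with $\tau_k\ge\tau$ for all $k$ has dissimilarity at least $\tau$.*

The proof is in Appendix A. From now on, the model has dissimilarity at least $\tau$, and we set

$$\theta=\frac1\tau-1,\qquad \ell=\frac{\sqrt{2/\tau-1}-1}{2},\qquad\text{so that}\qquad\theta=2\ell(1+\ell),\quad S^*(\tau)=1-\ell^2 .$$

**The Game:** The firms own disjoint sets $N_f$ that cover $N$. Firm $f$ chooses a price $p_i\in\mathbb R$ for each $i\in N_f$. This product has unit cost $c_i$ and attraction $Y_i=e^{\alpha_i-\beta_fp_i}$, where $\beta_f>0$. We use the scaled markups $m_i=\beta_f(p_i-c_i)$ as decision variables. The scaled profit and the market share of firm $f$ are

$$R_f(\boldsymbol m)=\sum_{i\in N_f}m_i\,q_i(\boldsymbol m),\qquad Q_f(\boldsymbol m)=\sum_{i\in N_f}q_i(\boldsymbol m).$$

An equilibrium always means a Nash equilibrium in pure strategies. We call $\boldsymbol m$ *stationary for $f$* if $\partial R_f/\partial m_i=0$ for all $i\in N_f$, and *stationary* if this holds for every firm.

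Let $\gamma_f$ be the value of $G$ when firm $f$ prices at cost and all other attractions are zero. Let $W_f=W(\gamma_f/e)$, where $W$ is the Lambert-W function. By Proposition 3.2 in Zhang et al. (2018), a firm that is the only seller earns the optimal scaled profit $W_f$ by using the markup $1+W_f$ on every product. Its *stand-alone share* is therefore

$$S_f=\frac{W_f}{1+W_f}.$$

**Derivatives:** We view a choice as the draw of a nest followed by the draw of a member. Nest $\boldsymbol\sigma$ has probability $(\sum_i\sigma_iY_i^{1/\tau})^\tau\mu(d\boldsymbol\sigma)/(1+G)$. Within it, product $i$ has probability $\pi_i=\sigma_iY_i^{1/\tau}/\sum_j\sigma_jY_j^{1/\tau}$, and we call $i$ a member if $\pi_i>0$. With the remaining probability $1/(1+G)$, we draw a nest whose only member is $0$.

We write $\mathbb E$ for the expectation over nests, so $q_i=\mathbb E[\pi_i]$. For a vector $\boldsymbol x$ indexed by $N\cup\{0\}$, both $\bar x$ and $\langle x\rangle$ denote the within-nest mean $\sum_i\pi_ix_i$. Operations inside $\langle\cdot\rangle$ are componentwise.

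It is convenient to write the no-purchase attraction as $e^{-m_0}$, evaluated at $m_0=0$. Adding a constant to all of $m_0,\dots,m_n$ then changes no probability. Let $D_h$ be the derivative along $\boldsymbol m-t\boldsymbol h$ at $t=0$, and let $d_i=h_i-\bar h$. Direct differentiation gives

$$D_h\pi_i=(1+\theta)\,\pi_i\,d_i,\qquad D_h\,\mathbb E[X]=\mathbb E\big[D_hX+(\bar h-\mathbb E\bar h)\,X\big].\tag{1}$$

We apply (1) only to polynomials in the bounded quantities $\pi_i$, with coefficients smooth in $\boldsymbol m$, so differentiation under the integral is valid. In particular,

$$\frac{\partial q_j}{\partial m_i}=-(1+\theta)\,q_i\,\mathbb 1_{\{i=j\}}+\theta\,\mathbb E[\pi_i\pi_j]+q_iq_j .\tag{2}$$

Let $P_{ij}=\mathbb E[\pi_i\pi_j]/q_i$, so that $\sum_{j\in N}P_{ij}=1$ for $i\in N$. For $i\in N_f$, (2) yields

$$\frac{\partial R_f}{\partial m_i}=q_i\Big\{1+R_f-(1+\theta)\,m_i+\theta\sum_{j\in N_f}P_{ij}\,m_j\Big\}.\tag{3}$$

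Let $\mathbf J$ be the $n$-by-$n$ matrix with entries $J_{ij}=-\partial^2R_f/\partial m_i\partial m_j$, where $f$ is the owner of $i$. Let $\mathbf J_f$ be its block on $N_f\times N_f$.

**Lemma 2.3 (Stationary Points)**

(a) *We have $R_f\le W_f$ everywhere.*

(b) *If $\boldsymbol m$ is stationary for $f$, then $R_f>0$, $\tau(1+R_f)\le m_i\le1+R_f$ for $i\in N_f$, and $\tau Q_f\le R_f/(1+R_f)\le\min\{Q_f,S_f\}$.*

(c) *A stationary point exists. Also, each firm has a best response to any markups of its rivals.*

(d) *If $\det\mathbf J>0$ at every stationary point, then there is only one. Likewise, with the markups of the rivals fixed, if $\det\mathbf J_f>0$ at every point that is stationary for $f$, then there is only one such point.*

*Proof:* By (2), each share is nondecreasing in the markups of the other products. Hence $R_f$ does not decrease if we raise the negative markups of firm $f$ to zero and then send the markups of its rivals to infinity. This proves (a).

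The system $\zeta_i=\tau+(1-\tau)\sum_{j\in N_f}P_{ij}\zeta_j$, $i\in N_f$, is a contraction that preserves $[\tau,1]^{N_f}$. Let $\boldsymbol\zeta(\boldsymbol m)$ be its solution and put $\Psi_i=(1+R_f)\zeta_i$. With the subscript $f$ denoting restriction to $N_f$, equation (3) reads

$$\nabla_fR_f=\mathbf H_f\,(\boldsymbol\Psi_f-\boldsymbol m_f),\qquad \mathbf H_f=(1+\theta)\,\mathrm{diag}(\boldsymbol q_f)\,\big(\mathbf I-(1-\tau)\mathbf P_f\big).$$

Since $\det\mathbf H_f>0$, stationarity for $f$ means that $\boldsymbol m_f=\boldsymbol\Psi_f$. Multiplying this equation by $\boldsymbol q_f^\top$ gives $(1+R_f)(1-\boldsymbol q_f^\top\boldsymbol\zeta)=1$. Part (b) follows from $\tau\le\zeta_i\le1$ and (a).

The smooth map $\boldsymbol\Psi$ sends the box $\prod_f[0,2+W_f]^{N_f}$ into its interior, so it has a fixed point by Brouwer's theorem. At a fixed point, $\det(\mathbf I-D\boldsymbol\Psi)$ has the sign of $\det\mathbf J$. By the Poincaré–Hopf theorem, if these determinants are nonzero, then their signs sum to one over the fixed points. The same argument applies to $\boldsymbol\Psi_f$ alone, which proves (d).

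Finally, maximize $R_f$ over $[-L,L]^{N_f}$ for any $L>1+W_f$. At a maximizer, $0\le R_f\le W_f$, so (3) is negative if $m_i=L$ and positive if $m_i=-L$. The maximizer is therefore interior, and it lies in $[\tau,1+W_f]^{N_f}$ by (b). Since $L$ is arbitrary, the maximum over this last box is global. $\square$

## 3. Single-Product Firms

For single-product firms, the dissimilarity alone determines whether existence is guaranteed.

**Theorem 3.1 (The Threshold Is One Fifth)**

(a) *Let $\tau\ge1/5$. A single-product firm that satisfies its first order condition is playing its unique best response. If all firms have one product, then an equilibrium exists.*

(b) *For each $\tau<1/5$, there is a generalized nested logit model with two nests of dissimilarity $\tau$ under which two single-product firms have no equilibrium.*

By (2), the semi-elasticity of product $i$ is

$$\eta_i=-\frac{\partial\log q_i}{\partial m_i}=1-q_i+\theta\,(1-P_{ii}).$$

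For $j\in N\cup\{0\}$ with $j\ne i$, let $A_{ij}=-\partial\eta_i/\partial m_j$. Invariance under a common shift gives $\partial\eta_i/\partial m_i=\sum_{j\ne i}A_{ij}$. The next lemma bounds the negative parts $A_{ij}^-=\max\{-A_{ij},0\}$.

**Lemma 3.2 (Cross Effects)** *If $\tau\ge1/5$, then $\sum_{j\ne i}A_{ij}^-\le\dfrac{\theta^2}{4(1+\theta)}\,\eta_i^2$ at every $\boldsymbol m$.*

*Proof:* For $j\ne i$, (1) gives $\partial\,\mathbb E[\pi_i^2]/\partial m_j=(1+2\theta)\,\mathbb E[\pi_i^2\pi_j]+q_j\,\mathbb E[\pi_i^2]$. Combining this with (2), we get

$$q_iA_{ij}=\mathbb E\Big[\pi_j\big\{\theta(1+2\theta)\,\pi_i^2-\theta(\theta-1)\,q_i\pi_i+q_i^2\big\}\Big]-\theta^2\,(P_{ii}-q_i)\,\mathbb E[\pi_i\pi_j].$$

The quadratic form in braces has discriminant $\theta(\theta-4)(\theta+1)^2$. It is nonnegative because $0\le\theta\le4$. Also, $P_{ii}\ge q_i$ by Jensen's inequality. Summing over $j\neq i$ gives

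$$\sum_{j\ne i}A_{ij}^-\le\theta^2(P_{ii}-q_i)(1-P_{ii}).$$

Since $\eta_i=(P_{ii}-q_i)+(1+\theta)(1-P_{ii})$, we have $\eta_i^2\ge4(1+\theta)(P_{ii}-q_i)(1-P_{ii})$, and the result follows. $\square$

*Proof of Theorem 3.1:* If $N_f=\{i\}$, then $\partial R_f/\partial m_i=q_i\eta_i\,(1/\eta_i-m_i)$. By Lemma 3.2 and $\theta\le4$,

$$\frac{\partial}{\partial m_i}\Big(m_i-\frac1{\eta_i}\Big)=1+\frac{1}{\eta_i^2}\sum_{j\ne i}A_{ij}\ \ge\ 1-\frac{\theta^2}{4(1+\theta)}\ \ge\ \frac15 .$$

Thus, the derivative of the profit changes sign exactly once, from positive to negative. Part (a) now follows from Lemma 2.3(c). Part (b) is proved in Appendix B. $\square$

## 4. Multi-Product Firms

The following theorem is our main result.

**Theorem 4.1 (Sufficiency of the First Order Conditions)** *Let $\boldsymbol m$ be stationary for firm $f$. If $Q_f(\boldsymbol m)\le S^*(\tau)$ or $S_f\le S^*(\tau)$, then $\boldsymbol m_f$ is the unique best response of firm $f$.*

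Together with Theorem 3.1(a) and Lemma 2.3(c), it gives a condition on the primitives alone.

**Corollary 4.2 (Existence)** *If $\tau\ge1/5$ and $S_f\le S^*(\tau)$ for each firm with more than one product, then an equilibrium exists, and the equilibria are exactly the stationary points.*

By Lemma 2.3(b), either hypothesis of Theorem 4.1 implies that

$$\ell^2\,(1+R_f)\le1.\tag{4}$$

We show that (4) makes a stationary point a strict local maximum, and then that this maximum is global.

### 4.1 The Hessian at a Stationary Point

Fix a firm $f$ and write $\omega=1+R_f$. For a vector $\boldsymbol x$, let $\boldsymbol x^f$ agree with $\boldsymbol x$ on $N_f$ and vanish elsewhere. For $j\in N\cup\{0\}$, define

$$v_j=\omega-m_j^f,\qquad b_j=(1+\theta)\,v_j-\theta\,\bar v .$$

Note that $b_j$ depends on the nest, and that $\langle b\rangle=\bar v$. Equation (3) becomes $\partial R_f/\partial m_i=\mathbb E[\pi_ib_i]$. At a point that is stationary for $f$, Lemma 2.3(b) gives

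$$\mathbb E[\pi_ib_i]=0\ \text{ and }\ 0\le v_i\le(1-\tau)\,\omega\ \text{ for }i\in N_f,\qquad v_j=\omega\ \text{ for }j\notin N_f.\tag{5}$$

We have $D_hv_j=D_hR_f+h_j^f$ and, by (1), $D_h\bar v=D_hR_f+\langle h^f\rangle+(1+\theta)\langle vd\rangle$. Also, $(1+\theta)\langle vd\rangle=\langle bd\rangle$, because $\langle d\rangle=0$. Differentiating $\mathbb E[\pi_ib_i]$ and using (5), we obtain, for $i\in N_f$ and any $\boldsymbol h$ with $h_0=0$,

$$(\mathbf J\boldsymbol h)_i=q_i\,(h_i+D_hR_f)+\theta\,\mathbb E\Big[\pi_i\big\{h_i-\langle h^f\rangle+b_id_i-\langle bd\rangle\big\}\Big].\tag{6}$$

If $\boldsymbol h$ is supported on $N_f$, then $D_hR_f=0$, and hence

$$\boldsymbol h^\top\mathbf J\boldsymbol h=\mathbb E\big[\langle h^2\rangle+\theta\,\langle(1+b)\,d^2\rangle\big].\tag{7}$$

A single nest can contribute a negative amount to (7), since $b_i$ can be negative. The first order conditions allow us to move terms between nests. The next identity shows how to do so in a way that makes every contribution nonnegative.

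**Lemma 4.3 (Sum of Squares)** *Consider a nest with $v_j>0$ for all members, and let $C=\bar v\,\langle h^2/v\rangle-\bar h^2$. Then*

$$\ell^2\,\bar v\,C+\Big\langle b\,\Big(\frac{\ell^2h^2}{(1+\ell)^2}+d^2\Big)\Big\rangle=\Big\langle\frac1v\Big[\Big(\frac{1+\theta}{1+\ell}\,v-\ell\,\bar v\Big)h-(1+\ell)\,v\,\bar h\Big]^2\Big\rangle .$$

*Proof:* We use $\theta=2\ell(1+\ell)$, which gives $1+\theta=\ell^2+(1+\ell)^2$. Both sides then expand to

$$\ell^2\bar v^2\Big\langle\frac{h^2}v\Big\rangle+\frac{(1+\theta)^2}{(1+\ell)^2}\langle vh^2\rangle-\frac{2\ell(1+\theta)}{1+\ell}\,\bar v\,\langle h^2\rangle-2(1+\theta)\,\bar h\,\langle vh\rangle+\big(\theta+(1+\ell)^2\big)\,\bar v\,\bar h^2 .\qquad\square$$

**Proposition 4.4 (Second Order Condition)** *If $\boldsymbol m$ is stationary for $f$ and (4) holds, then $\mathbf J_f$ is positive definite.*

*Proof:* If $\theta=0$, the claim is immediate from (7). Let $\theta>0$, and let $\boldsymbol h\ne\mathbf 0$ be supported on $N_f$. If $v_i=0$, then (5) gives $\mathbb E[\pi_i\bar v]=0$. So, apart from a null set, there are two kinds of nests: those on which $\boldsymbol v$ vanishes and those on which $\boldsymbol v$ is strictly positive.

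By (5), we may add to (7) the zero quantity

$$\sum_{i\in N_f:\,v_i>0}\Big(\frac{\theta\,\ell^2}{(1+\ell)^2}-\frac1{v_i}\Big)\,h_i^2\;\mathbb E[\pi_ib_i].$$

A nest of the first kind still contributes $\langle h^2\rangle+\theta\langle d^2\rangle$. In a nest of the second kind, we have $\langle h^2\rangle+\theta\langle d^2\rangle-\langle bh^2/v\rangle=\theta C$. By Lemma 4.3, its contribution is

$$\theta\,C+\theta\,\Big\langle b\,\Big(\frac{\ell^2h^2}{(1+\ell)^2}+d^2\Big)\Big\rangle\ \ge\ \theta\,(1-\ell^2\bar v)\,C .$$

Here $C\ge0$ by the Cauchy–Schwarz inequality, and $\ell^2\bar v\le\ell^2\omega\le1$. Therefore $\boldsymbol h^\top\mathbf J\boldsymbol h\ge0$.

Suppose that equality holds, and let $I=\{i:h_i\ne0\}$. A nest that meets $I$ has $\bar v<\omega$ by (5). Almost every such nest must then be of the second kind and have $C=0$. On such a nest, $h_j/v_j$ is a nonzero constant, so all of its members belong to $I$. It follows that

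$$0=\sum_{i\in I}\mathbb E[\pi_ib_i]=\mathbb E\big[\bar v\;\mathbb 1_{\{\text{the nest meets }I\}}\big]>0,$$

which is a contradiction. $\square$

### 4.2 From Local to Global Optimality

Proposition 4.4 does not exclude another stationary point with a profit too large for (4). To exclude it, we raise the costs of the firm until its optimal profit satisfies (4), and we follow the given stationary point along the way.

*Proof of Theorem 4.1:* Fix the markups of the rivals and let $z=R_f(\boldsymbol m)>0$, so that $\ell^2(1+z)\le1$. For $t\ge0$, consider the function $R^t=R_f-t\,Q_f$ of $\boldsymbol m_f$. It is the scaled profit after all unit costs of the firm rise by $t/\beta_f$. Thus, Lemma 2.3 and Proposition 4.4 apply to it, with markups $m_i-t$.

By Proposition 4.4 and the implicit function theorem, $\boldsymbol m_f$ extends to a smooth path $\boldsymbol x(t)$ of stationary points of $R^t$. The profit $z(t)=R^t(\boldsymbol x(t))$ has derivative $-Q_f<0$, so (4) continues to hold along the path. By Lemma 2.3(b), $x_i(t)-t\in[\tau,1+z]$. On bounded intervals of $t$, the path therefore stays in a compact set of stationary points with nonsingular Hessians. Hence it extends to all $t\ge0$.

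The optimal value $M(t)=\max R^t$ is 1-Lipschitz and satisfies $M(0)\ge z$. It tends to zero as $t\to\infty$, because $0\le M(t)\le W(\gamma_fe^{-t-1})$. Choose $t_0\ge0$ with $M(t_0)=z$.

Every stationary point of $R^{t_0}$ has profit at most $z$, so it satisfies (4). By Proposition 4.4 and Lemma 2.3(d), $R^{t_0}$ has only one stationary point. Hence $\boldsymbol x(t_0)$ is its unique maximizer, and $z(t_0)=z$. Since $z(\cdot)$ is strictly decreasing, $t_0=0$. $\square$

### 4.3 Sharpness of the Bound

Above $S^*(\tau)$, the game itself can have no equilibrium.

**Theorem 4.5 (Nonexistence Above the Frontier)** *Let $\tau\in(0,1)$ and $\max\{0,S^*(\tau)\}<S<1$. There is a duopoly with three products, a common price sensitivity, and generalized nested logit demand with three nests of dissimilarity $\tau$, such that*

(a) *both stand-alone shares are below $S$;*

(b) *both market shares are below $S$ at every stationary point;*

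(c) *there is no equilibrium.*

The proof is in Appendix C. In the example, one firm owns a main product and a secondary brand. The secondary brand shares one nest with the main product and another with the rival. When the rival's price is high, the firm cuts the price of the secondary brand sharply. The rival responds with a lower price, at which the firm prefers not to make the cut.

## 5. Uniqueness

The same derivative formulas give sufficient conditions for uniqueness. Let $U(\tau)=1-\max\{\theta,\sqrt{\theta/2}\}$. This quantity is positive for $\tau>1/2$, and $U(2/3)=1/2$.

**Theorem 5.1 (Uniqueness)** *Suppose that each firm $f$ satisfies at least one of the following conditions.*

(i) *The firm has one product, and $\tau>2-\sqrt3$.*

(ii) *We have $Q_f<U(\tau)$ at every stationary point.*

*Then there is exactly one equilibrium. Condition (ii) holds whenever $S_f<\tau\,U(\tau)$.*

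*Proof:* The last claim follows from Lemma 2.3(b). Since $\ell^2\le\theta$, we have $U(\tau)\le S^*(\tau)$, so every stationary point is an equilibrium by Theorems 3.1 and 4.1. By Lemma 2.3(d), it suffices to show that $J_{ii}>\sum_{j\ne i}|J_{ij}|$ for all $i$ at every stationary point.

Under (i), we have $\theta^2<2(1+\theta)$. The formulas in Section 3 and Lemma 3.2 give

$$J_{ii}-\sum_{j\ne i}|J_{ij}|\ \ge\ \frac{q_i}{\eta_i}\Big(\eta_i^2-2\sum_{j\ne i}A_{ij}^-\Big)>0 .$$

Under (ii), let $r=1-Q_f$. Then $\omega\le1/r$, $\theta<r$ and $\theta<2r^2$. We need to show that $(\mathbf J\boldsymbol h)_i>0$ whenever $i\in N_f$, $h_i=1$ and $\|\boldsymbol h\|_\infty\le1$. We bound the terms in (6) in turn.

First, $\partial R_f/\partial m_j$ is zero for $j\in N_f$ and nonnegative for all other $j\in N\cup\{0\}$. These derivatives sum to $Q_f$ by shift invariance. Thus $1+D_hR_f\ge r$.

Second, when nests are weighted by $\pi_i/q_i$, the variable $b_i$ has mean zero and lies in an interval of length $\theta\omega$. Its negative part therefore has mean at most $\theta\omega/4$. Since $0\le d_i\le2$, we get $\mathbb E[\pi_ib_id_i]\ge-q_i\theta/(2r)$.

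Third, consider a nest containing $i$, and let $\rho$ be the share of the rivals within it. With $\delta_j=1-h_j\in[0,2]$, we have

$$T:=1-\langle h^f\rangle-\langle bd\rangle\ \ge\ \rho+\sum_{j\in N_f}\pi_j\delta_j\big\{1+(1+\theta)(v_j-\bar v)\big\},$$

where we dropped the nonnegative terms $\pi_j\delta_j(1+\theta)(\omega-\bar v)$ of the rivals. Let $I\subseteq N_f$ be the set on which the expression in braces is negative, and let $t=\sum_{j\in I}\pi_j$. By (5),

$$(1+\theta)\sum_{j\in I}\pi_j(\bar v-v_j)\ \le\ t\,(1+\theta)\sum_{j\notin I}\pi_jv_j\ \le\ t\,\omega\,\big(\rho+\theta(1-t)\big).$$

Hence $T\ge\rho+2t-2t\omega(\rho+\theta(1-t))$, which is linear in $\rho\in[0,1-t]$. At $\rho=0$, this bound is nonnegative because $\theta\omega\le1$. At $\rho=1-t$, it is at least $1-(1+\theta)/(2r)\ge-(1-\theta)/(2r)$.

Substituting the three bounds into (6), we obtain

$$\frac{(\mathbf J\boldsymbol h)_i}{q_i}\ \ge\ r-\frac{\theta^2}{2r}-\frac{\theta(1-\theta)}{2r}=r-\frac\theta{2r}>0 .\qquad\square$$

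## 6. Conclusions

For a monopolist with one price sensitivity, all GEV models behave alike. Under competition they do not. Over the models with dissimilarity at least $\tau$, the exact limits of guaranteed existence are $\tau=1/5$ for single-product firms and the share $S^*(\tau)$ for multi-product firms. These are worst-case limits, and particular models, such as the nested logit, have equilibria beyond them.

Two questions remain open. The first is the exact frontier for uniqueness, including whether single-product firms always have a unique equilibrium when $1/5\le\tau\le2-\sqrt3$. The second is the frontier for existence when the products of one firm have different price sensitivities.

## References

Aksoy-Pierson, M., G. Allon, A. Federgruen. 2013. Price competition under mixed multinomial logit demand functions. *Management Science* **59**(8).

Anderson, S. P., A. de Palma. 1992. Multiproduct firms: A nested logit approach. *Journal of Industrial Economics* **40**(3).

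Bresnahan, T. F., S. Stern, M. Trajtenberg. 1997. Market segmentation and the sources of rents from innovation: Personal computers in the late 1980s. *RAND Journal of Economics* **28**.

Caplin, A., B. Nalebuff. 1991. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* **59**(1).

Chen, B., J. Jiang, S. Jasin. 2026. Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy. arXiv:2601.18117.

Daly, A., M. Bierlaire. 2006. A general and operational representation of generalised extreme value models. *Transportation Research Part B* **40**(4).

Fougères, A.-L., J. P. Nolan, H. Rootzén. 2009. Models for dependent extremes using stable mixtures. *Scandinavian Journal of Statistics* **36**(1).

Gallego, G., R. Wang. 2014. Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. *Operations Research* **62**(2).

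Garrido, F. 2024. An aggregative approach to pricing equilibrium among multi-product firms with nested demand. *RAND Journal of Economics* **55**.

Konovalov, A., Z. Sándor. 2010. On price equilibrium with multi-product firms. *Economic Theory* **44**(2).

Li, H., W. T. Huh. 2011. Pricing multiple products with the multinomial logit and nested logit models: Concavity and implications. *Manufacturing & Service Operations Management* **13**(4).

McFadden, D. 1978. Modeling the choice of residential location. *Spatial Interaction Theory and Planning Models*. North Holland.

Morrow, W. R., S. J. Skerlos. 2010. On the existence of Bertrand-Nash equilibrium prices under logit demand. arXiv:1012.5832.

Nocke, V., N. Schutz. 2018. Multiproduct-firm oligopoly: An aggregative games approach. *Econometrica* **86**(2).

Pham, H. G., T. Mai. 2026. Constrained assortment and price optimization under generalized nested logit models. arXiv:2601.04220.

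Samorodnitsky, G., M. S. Taqqu. 1994. *Stable Non-Gaussian Random Processes*. Chapman & Hall.

Varian, H. R. 1980. A model of sales. *American Economic Review* **70**(4).

Vovsha, P. 1997. Application of cross-nested logit model to mode choice in Tel Aviv, Israel, metropolitan area. *Transportation Research Record* **1607**.

Wen, C.-H., F. S. Koppelman. 2001. The generalized nested logit model. *Transportation Research Part B* **35**(7).

Zhang, H., P. Rusmevichientong, H. Topaloglu. 2018. Technical note: Multi-product pricing under the generalized extreme value models with homogeneous price sensitivity parameters. *Operations Research* **66**(6).

## Appendix A: Proof of Lemma 2.2

For $a\in(0,1]$, let $\mathcal C_a$ be the cone of functions $F(\boldsymbol Z)=\int(\boldsymbol\sigma^\top\boldsymbol Z)^a\mu(d\boldsymbol\sigma)$ on $\mathbb R^n_+$, where $\mu$ is a finite measure on the simplex. We claim that $F\in\mathcal C_a$ and $0<b<1$ imply $F^b\in\mathcal C_{ab}$.

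There is a nonnegative random vector $\boldsymbol X$ with $\mathbb E\,e^{-\boldsymbol X^\top\boldsymbol Z}=e^{-F(\boldsymbol Z)}$. For $a<1$, it is the one-sided $a$-stable vector with spectral measure proportional to $\mu$ (Samorodnitsky and Taqqu 1994). For $a=1$, it is constant. Therefore

$$\mathbb E\int_0^\infty\big(1-e^{-t\boldsymbol X^\top\boldsymbol Z}\big)\,t^{-1-ab}\,dt=\int_0^\infty\big(1-e^{-t^aF(\boldsymbol Z)}\big)\,t^{-1-ab}\,dt .$$

After rescaling $t$, the left side is a positive constant times $\mathbb E(\boldsymbol X^\top\boldsymbol Z)^{ab}$, and the right side is a positive constant times $F(\boldsymbol Z)^b$. Normalizing $\boldsymbol X$ to the simplex proves the claim.

Put $Z_i=Y_i^{1/\tau}$ and give each leaf the parameter $\tau$. Then $G_j^{1/\tau_j}\in\mathcal C_{\tau/\tau_j}$ at the leaves. If this holds at the children $j$ of node $k$, the claim gives $G_j^{1/\tau_k}\in\mathcal C_{\tau/\tau_k}$ for each child, so it holds at $k$. At the root, we get $G\in\mathcal C_\tau$. $\square$

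## Appendix B: Proof of Theorem 3.1(b)

Here $\theta>4$. Firm $i\in\{1,2\}$ owns product $i$. Let

$$G=M\Big[K\,Y_1+\big(Y_1^{1/\tau}+Y_2^{1/\tau}\big)^\tau\Big],\qquad Y_1=e^{a-m_1},\quad Y_2=e^{-m_2}.$$

We choose $K$, then $a$, then $M$. Write $\Delta=m_1-m_2-a$. As $M\to\infty$, the shares $q_2$ and $q_1$ increase to $F(\Delta)$ and $1-F(\Delta)$, where

$$F(\Delta)=\frac{\varphi(\Delta)}{K+(1+e^{\Delta/\tau})^\tau},\qquad\varphi(\Delta)=e^\Delta\,(1+e^{-\Delta/\tau})^{\tau-1}.$$

We first show that the game with these limiting shares has no equilibrium.

**Firm 2:** The function $F$ increases from zero to one, and $\log F$ is strictly concave. The first order condition of firm 2 is $m_2=\xi(\Delta)$, where $\xi=F/F'$ is strictly increasing.

**Firm 1:** With $t=m_2+a$, firm 1 chooses $\Delta$ to maximize $(\Delta+t)(1-F(\Delta))$. Writing $\pi=1/(1+e^{\Delta/\tau})$, we have

$$\varphi''/\varphi=1-\theta(\theta-1)\,\pi+\theta(1+2\theta)\,\pi^2 .$$

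At $\Delta^*=\tau\log5$, we have $\pi=1/6$, and this ratio equals $(4-\theta)(9+4\theta)/36<0$. Since $F=\varphi/K+O(K^{-2})$ near $\Delta^*$, together with its derivatives, we can fix $K$ so that $(1-F)F''+2(F')^2<0$ at $\Delta^*$. If $\Delta^*$ is stationary for some $t$, the second derivative of the objective there is $-2F'-(1-F)F''/F'>0$. Thus, $\Delta^*$ is not a maximizer for any $t$.

Maximizers exist for every $t$. Adding the two optimality inequalities shows that, for $t<t'$, each maximizer at $t$ is at least as large as each maximizer at $t'$. Maximizers exceed $-t$, so they lie above $\Delta^*$ for very negative $t$. For large $t$, the choice $\Delta^*-1$ beats every $\Delta\ge\Delta^*$. Hence there is a finite $t^*$ such that all maximizers lie above $\Delta^*$ for $t<t^*$ and below $\Delta^*$ for $t>t^*$.

Set $a=t^*-\xi(\Delta^*)$. At an equilibrium, $\Delta\ne\Delta^*$, and $t-t^*=\xi(\Delta)-\xi(\Delta^*)$ has the sign of $\Delta-\Delta^*$. This contradicts the defining property of $t^*$.

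**Finite $M$:** At any equilibrium, $0<m_i=1/\eta_i\le1/(1-q_i)$. A firm with $q_i\le1/2$ has $m_i\le2$. If $q_i>1/2$, then the rival $j$ has $m_j\le2$, and the limiting share of firm $i$ also exceeds $1/2$. This bounds $m_i-m_j$ from above, independently of $M$. So, if equilibria existed along a sequence $M\to\infty$, they would have a limit point, which would be an equilibrium of the limiting game. Therefore there is no equilibrium for large $M$. $\square$

## Appendix C: Proof of Theorem 4.5

Choose a constant $\omega>1$ with $S^*(\tau)<1-1/\omega<S$, so that $\ell^2\omega>1$. Let $A=(\omega-1)e^\omega$, so that $W(A/e)=\omega-1$. Firm 1 owns products 1 and 2, and firm 2 owns product 3. With $Y_i=e^{-m_i}$, let

$$G=A\,Y_2+\varepsilon^2B(Y_1,Y_2)+\varepsilon\big(Y_3^{1/\tau}+\varepsilon\kappa\,Y_1^{1/\tau}\big)^\tau,\qquad B=\big(Y_1^{1/\tau}+a\,Y_2^{1/\tau}\big)^\tau .$$

Put $x^*=(1+\tau)\omega/2$. Choose $a>0$ so that, at $(m_1,m_2)=(x^*,\omega)$, the share of product 2 within the second nest is

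$$s^*=\frac{\ell}{(1+\ell)(1+2\ell)}.$$

The parameter $\kappa$ ranges over an interval $[\kappa_0,\kappa_1]\subset(0,\infty)$, chosen in Step 2 independently of $\varepsilon$. We show that, for every small $\varepsilon$, some $\kappa$ in this interval admits no equilibrium.

**Step 1: Stationary points.** As $\varepsilon\to0$, we have $\gamma_1\to A$ and $\gamma_2\to0$, which proves (a). By Lemma 2.3, all stationary points lie in $[\tau,\omega+1]^3$ for small $\varepsilon$. The shares are smooth in $(\boldsymbol m,\kappa,\varepsilon)$, so the expansions below hold uniformly on this box.

Let $R^\circ=m_2AY_2/(1+AY_2+\varepsilon Y_3)$, let $z(m_2)$ be its value at $\varepsilon=0$, and let $y_i=Y_i\,\partial_iB$. Then

$$R_1=R^\circ+\frac{\varepsilon^2}{1+AY_2}\Big[m_1y_1+m_2y_2-z(m_2)B+\kappa\,e^{\theta m_3}\big(m_1-\tau z(m_2)\big)e^{-m_1/\tau}\Big]+O(\varepsilon^3),\tag{8}$$

and the derivatives of the remainder with respect to $\boldsymbol m$ are also $O(\varepsilon^3)$.

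The condition $1/m_3=\eta_3$ gives $m_3=1+O(\varepsilon)$. By (8), the first order condition for $m_2$ then reads $m_2-1-Ae^{-m_2}/(1+\varepsilon/e)=O(\varepsilon^2)$. Its left side has slope at least one in $m_2$ and has a root $\omega_\varepsilon=\omega+O(\varepsilon)$. Substituting back into $\eta_3$, every stationary point satisfies

$$m_2=\omega_\varepsilon+O(\varepsilon^2),\qquad\frac1{m_3}=1+\varepsilon\Big(\theta\kappa\,e^{(1-m_1)/\tau}-\frac1{e\,\omega}\Big)+O(\varepsilon^2).\tag{9}$$

In particular, $Q_1\to1-1/\omega$ and $Q_2\to0$, which proves (b).

**Step 2: A markup that is never optimal.** Let $\psi_\kappa(x)$ be the bracket in (8) at $\boldsymbol m=(x,\omega,1)$, where $z(\omega)=\omega-1$. Let $s(x)$ be the share of product 2 within the second nest, and put $H=-y_1'=y_1(1+\theta s)$. Since $B'=-y_1$ and $y_2'=H-y_1$, we get

$$\psi_\kappa'(x)=(\omega-x)\,H(x)-\kappa\,e^\theta\,(x/\tau-\omega)\,e^{-x/\tau}.$$

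All maximizers of $\psi_\kappa$ therefore lie in $[\tau\omega,\omega]$. Inside this interval, $\psi_\kappa'$ has the sign of $K(x)-\kappa e^\theta$, where

$$K(x)=\frac{(\omega-x)\,H(x)\,e^{x/\tau}}{x/\tau-\omega}.$$

Using $s'=(1+\theta)s(1-s)$, we find

$$(\log K)'(x)=\frac{\theta\,(1-s)\,\big(1+(1+2\theta)s\big)}{1+\theta s}-\frac1{\omega-x}-\frac1{x-\tau\omega}.$$

At $s=s^*$, we have $(1-s)/(1+\theta s)=1/(1+\ell)$ and $1+(1+2\theta)s=(1+\theta)/(1+\ell)$. Hence

$$(\log K)'(x^*)=\frac{4(1+\theta)}{\theta}\Big(\ell^2-\frac1\omega\Big)>0 .$$

So, whenever $x^*$ is a stationary point of $\psi_\kappa$, it is a strict local minimum. It is never a maximizer.

The only maximizer of $\psi_0$ is $\omega$, so we can choose $\kappa_0>0$ such that all maximizers of $\psi_{\kappa_0}$ exceed $x^*$. Choose $\kappa_1>\kappa_0$ so large that $\psi_{\kappa_1}'<0$ on $[x^*,\omega]$. Then all maximizers of $\psi_{\kappa_1}$ lie below $x^*$.

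By (8) and (9), if the pairs $(\kappa,m_1)$ converge along a sequence of equilibria with $\varepsilon\to0$, then the limit of $m_1$ maximizes the limiting $\psi_\kappa$. Thus, for small $\varepsilon$, every equilibrium is either *low*, with $m_1<x^*$, or *high*, with $m_1>x^*$. Moreover, any equilibrium at $\kappa_0$ is high and any equilibrium at $\kappa_1$ is low.

**Step 3: Nonexistence.** Suppose that, along a sequence $\varepsilon\to0$, an equilibrium exists for every $\kappa\in[\kappa_0,\kappa_1]$. For each small $\varepsilon$ in this sequence, the values of $\kappa$ with a low equilibrium and those with a high equilibrium form two nonempty closed sets that cover the interval. These sets must intersect. So, for some $\kappa$, there are both a low equilibrium $\boldsymbol m^L$ and a high equilibrium $\boldsymbol m^H$.

Pass to a subsequence along which $\kappa$ converges, $m_1^L\to x^L$ and $m_1^H\to x^H$. By Step 2, $\tau\omega\le x^L<x^*<x^H$. By (9), we then have $m_3^L<m_3^H$ for small $\varepsilon$. Define

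$$\Gamma(t)=R_1(m_1^L,m_2^L,t)-R_1(m_1^H,m_2^H,t).$$

Since firm 1 plays a best response in both equilibria, $\Gamma(m_3^L)\ge0\ge\Gamma(m_3^H)$.

We now compute $\Gamma'$ on $[m_3^L,m_3^H]$. We have $\partial^2R^\circ/\partial m_2\partial m_3=O(\varepsilon)$ and, by (9), $m_2^L-m_2^H=O(\varepsilon^2)$. The term $R^\circ$ thus contributes $O(\varepsilon^3)$, and (8) gives

$$\Gamma'(t)=\varepsilon^2\,\frac{\theta\kappa\,e^\theta}{\omega}\,\big[\chi(x^L)-\chi(x^H)\big]+o(\varepsilon^2),\qquad\chi(x)=\big(x-\tau(\omega-1)\big)\,e^{-x/\tau}.$$

The function $\chi$ is strictly decreasing on $[\tau\omega,\infty)$. Hence $\Gamma$ is strictly increasing on $[m_3^L,m_3^H]$ for small $\varepsilon$, which contradicts $\Gamma(m_3^L)\ge\Gamma(m_3^H)$. This proves (c). $\square$
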